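# A Characterization of the Regular Distances and Centroids for Which K-means Always Has a Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

A K-means algorithm is specified by a proximity function and a centroid rule. Its solutions are the stable clusterings, in which every point is at least as close to its own centroid as to any other. Such a clustering exists if the two phases of the algorithm decrease one objective function. In this paper, we prove the converse in dimension $d\ge2$, for any fixed number $K\ge3$ of clusters. We allow every smooth, nondegenerate proximity function with connected spheres, and every smooth, nondegenerate centroid that is not moved by adding a point at it. We show that a stable clustering exists on all data sets if and only if the centroid minimizes a loss which, for each point, is an increasing transform of the proximity function. Every other pair has a finite data set on which no initialization can lead to a solution with $K$ nonempty clusters. For real-analytic pairs, there is an open set of such data sets without repeated points. When the centroid is the mean, the admissible proximity functions are exactly the increasing transforms of Bregman divergences.

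## 1. Introduction

K-means alternates between assigning points to their nearest centroids and recomputing the centroids. In applications, both phases are often modified. The squared Euclidean distance is replaced by a divergence or a geodesic distance, and the mean is replaced by a robust or cheaply computed average. A basic design question is which combinations can be trusted to produce an answer.

Wu, Xiong, Chen and Zhou [18] studied this question for the mean. They say that a proximity function fits K-means if the iterations decrease the sum of its values. Under smoothness assumptions, they identify these functions as the *K-means distances*
$$D_\phi(x,y)=\phi(x)-\phi(y)-(x-y)\cdot\nabla\phi(y),\qquad \phi\text{ convex}.$$
This determines when one particular convergence argument applies. It leaves open whether K-means can work for some other reason, and it does not treat other centroids.

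In this paper, we ask only that a solution *exist*: every data set should have some partition into $K$ nonempty clusters in which no point prefers another centroid. We assume no objective function, and we let the centroid rule vary together with the proximity function. For $d\ge2$ and $K\ge3$, under the regularity conditions of Section 2, we show that this requirement forces the two phases to share an objective function. Thus a regular version of K-means either stops from every initialization on every data set, or has a data set with no solution at all.

The proof has two parts. First, we study points on the borders between clusters. When such a point changes cluster, it moves two centroids and thereby attracts or repels other border points. We show that certain asymmetries in these interactions, however small, yield a data set on which *every* partition into $K$ clusters is unstable. Second, we show that the absence of these asymmetries is an integrability condition, and we integrate it to obtain the objective.

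Finally, we apply the results to familiar choices. For example, a stable clustering may fail to exist when the mean is used with the Manhattan distance or the Jensen–Shannon divergence. The same is true of the Euclidean distance with a coordinatewise robust mean.

## 2. The Common Objective

In this section, we define the class of algorithms, state the main theorem, and prove its easy half.

Throughout, $\Omega\subset\mathbb R^d$ is open and convex, and $d\ge2$. A *weighted set* is a finite sum $\mu=\sum_jw_j\delta_{x_j}$ with $x_j\in\Omega$ and $w_j>0$. A *data set* is a weighted set with integer weights, which count the copies of each point. A proximity function $F(x,y)$ measures how far the point $x$ is from the centroid $y$. For $a\ne b$, we write
$$B(a,b)=\{x\in\Omega:F(x,a)=F(x,b)\}$$
for the *bisector*. We also put $g(x,y)=-F_y(x,y)$.

**Definition 1** *A function $F:\Omega\times\Omega\to\mathbb R$ is a regular proximity function if:*

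- *(F1) $F$ is $C^2$, $F(x,x)=0<F(x,y)$ for $y\ne x$, and $Q(y)=F_{yy}(y,y)$ is positive definite;*
- *(F2) $g(x,y)\ne0$ for $y\ne x$;*
- *(F3) every bisector has empty interior;*
- *(F4) every sphere $\{y\in\Omega:F(x,y)=r\}$ is connected.*

**Definition 2** *A map $T$ from weighted sets to $\Omega$ is a regular centroid rule if:*

- *(T1) $T(\delta_x)=x$, and $T(t\mu)=T(\mu)=T(\mu+t\delta_{T(\mu)})$ for $t>0$;*
- *(T2) for each $n$, $T(\sum_{j=1}^nw_j\delta_{x_j})$ is $C^2$ in the positions and in the weights $w\in[0,\infty)^n\setminus\{0\}$;*
- *(T3) the pull $h(x,y)=\frac{\partial}{\partial t}T(\delta_y+t\delta_x)\big|_{t=0}$ is nonzero for $x\ne y$.*

Regular proximity functions include the squared Euclidean distance on $\mathbb R^d$ and the generalized relative entropy on the positive orthant. Regular centroid rules include the mean, for which $h(x,y)=x-y$, the coordinatewise power means, and the Riemannian and log-Euclidean means of positive definite matrices. The definitions impose no relation between $F$ and $T$.

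**Lemma 1** *Let $T$ be regular.*

*(a) If $T(\sum_j w_j\delta_{x_j})=y$, then $\sum_jw_jh(x_j,y)=0$.*

*(b) Where all the $x_j$ coincide, the derivative of $T$ with respect to $x_j$ is $(w_j/\sum_iw_i)I$.*

*(c) The pull $h$ is $C^1$, $h(y,y)=0$, and $h_x(y,y)=I=-h_y(y,y)$.*

**Proof:** If $T(\mu)=y$, then $T(\delta_y+t\mu)=y$ for all $t\ge0$ by (T1). Differentiating at $t=0$ gives (a).

For $n$ coincident points of equal weight, the $n$ derivatives are equal by symmetry, and they add up to $I$. Grouping the points gives (b) for rational weights, and continuity gives it in general.

In particular, the $x$-derivative of $T(\delta_y+t\delta_x)$ at $x=y$ is $\frac t{1+t}I$. Differentiating in $t$ gives $h_x(y,y)=I$. The rest of (c) follows from (T2) and the identity $h(y,y)=0$. □

Under (F1) we have $g(y,y)=0$, and hence $g_x(y,y)=Q(y)$. So, as $x,y\to y_0$,
$$g(x,y)=Q(y_0)(x-y)+o(|x-y|),\qquad h(x,y)=x-y+o(|x-y|).\tag{1}$$

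**Definition 3** *A $K$-clustering of a weighted set is a partition of its distinct points into $K$ nonempty clusters. Let $c_1,\dots,c_K$ be the centroids of the weighted clusters. The clustering is stable if $F(x,c_k)\le F(x,c_j)$ for all $j,k$ and every $x$ in cluster $k$.*

Ties are allowed in this definition. Copies of a point stay together, a restriction that we remove for analytic pairs in Section 3.3.

The K-means iteration assigns each distinct point to a nearest centroid, and then applies $T$ to each nonempty cluster. An empty cluster keeps its centroid. We say that the iteration *stops* if the centroids are eventually constant.

**Definition 4** *The pair $(F,T)$ has a common objective if there is a function $L(x,y)=\Theta(x,F(x,y))$, with each $\Theta(x,\cdot)$ strictly increasing, such that $T(\mu)$ is the unique minimizer of*
$$L_\mu(y)=\sum_jw_jL(x_j,y)$$
*for every weighted set $\mu=\sum_j w_j\delta_{x_j}$.*

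**Theorem 1** *Let $F$ and $T$ be regular, let $d\ge2$, and fix $K\ge3$. The following are equivalent.*

*(i) Every data set with at least $K$ distinct points has a stable $K$-clustering.*

*(ii) K-means with $K$ centroids stops on every data set from every initialization.*

*(iii) The pair $(F,T)$ has a common objective.*

*Suppose in addition that $F$ is real-analytic and that $T$ is real-analytic in the positions. If (iii) fails, then for some $n\ge K$ there is a nonempty open set of $n$-tuples of distinct, unit-weight points with no stable $K$-clustering.*

**Proof of sufficiency:** Assume (iii). For each point, $L$ and $F$ rank the centroids in the same way. Consider the sum of the values $L_\mu(T(\mu))$ over the clusters $\mu$, and take a $K$-clustering that minimizes it. A point that strictly prefers another centroid is not alone in its cluster, because $F(x,x)=0$. Moving it gives a $K$-clustering with a smaller sum. So the minimizer is stable, and (i) holds.

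The same sum never increases during the iteration, and it strictly decreases whenever a centroid moves. It takes finitely many values, so (ii) holds. □

The remaining assertions are proved in Sections 3 and 4.

## 3. Data Sets without Stable Clusterings

In this section, we turn a local asymmetry into a data set with no solution. We first treat an abstract threshold system, and then realize it by K-means.

### 3.1 Threshold Systems without Fixed Points

**Definition 5** *For a real $m\times m$ matrix $A$, let $p(z)=\det(I-\operatorname{diag}(z)A)$. We call $A$ obstructive if some path in $[0,\infty)^m$, along which $p>0$, joins $0$ to a point where $p>1$.*

**Lemma 2** *The matrix $A$ is obstructive in each of the following cases.*

*(a) $m=2$ and $A_{12}A_{21}<0$.*

*(b) $m=3$, all $A_{ii}\ge0$, $A_{ij}A_{ji}>0$ for $i\ne j$, and the products $P=A_{12}A_{23}A_{31}$ and $P'=A_{21}A_{32}A_{13}$ are negative and different.*

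**Proof:** (a) Here $p=(1-z_1A_{11})(1-z_2A_{22})+bz_1z_2$ with $b>0$. If some $A_{ii}<0$, increase $z_i$ alone. If both are positive, take $z_i=t/A_{ii}$ and increase $t$. If, say, $A_{11}=0$, first increase $z_1$ until $bz_1>A_{22}$, and then increase $z_2$.

(b) Put $b_1=A_{23}A_{32}$, $b_2=A_{13}A_{31}$, $b_3=A_{12}A_{21}$ and $R=\sqrt{b_1b_2b_3}=\sqrt{PP'}$. Define $r_i$ by $1/z_i=A_{ii}+r_iR/b_i$. Expanding the determinant gives
$$\frac{p(z)}{z_1z_2z_3}=R\,(r_1r_2r_3-r_1-r_2-r_3+2)+\big(\sqrt{|P|}-\sqrt{|P'|}\big)^2.\tag{2}$$
Let $r_1=r_2=r_3=t$ decrease from $\infty$ to $1/2$. This path starts at $z=0$, and $p$ stays positive because $t^3-3t+2=(t-1)^2(t+2)$. Now keep $z_1,z_2$ fixed and let $z_3\to\infty$. Then $r_3$ decreases, the right side of (2) increases, and $p\to\infty$. □

**Lemma 3** *Let $A$ be obstructive. There are an integer $n$ and thresholds $\tau_{il}$ ($i\le m$, $l\le n$), distinct for each fixed $i$, with the following property. For all weights $\omega_{il}$ sufficiently close to $1$ and all $\sigma\in\{0,1\}^{mn}$, the numbers*
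$$Y_i(\sigma)=\sum_{j,l}A_{ij}\,\omega_{jl}\,\sigma_{jl}$$
*satisfy $Y_i(\sigma)\ne\tau_{il}$. Moreover, the map $\Phi(\sigma)_{il}=\mathbf 1[Y_i(\sigma)>\tau_{il}]$ has no fixed point.*

**Proof:** We use the maximum norm. Since $\{p>0\}$ is open, there is a piecewise linear path $z:[0,1]\to(0,\infty)^m$ on which $p>0$, with $p(z(0))>1$ and $|z(1)|\,\|A\|\le1/2$. Let $C$ be its Lipschitz constant, and put $Z(t)=\operatorname{diag}z(t)$.

The lattice $(I-Z(0)A)\mathbb Z^m$ has covolume greater than $1$. So its translates of the unit cube do not cover $\mathbb R^m$, and we can choose
$$\xi\notin(I-Z(0)A)\mathbb Z^m+[0,1]^m.\tag{3}$$
For parameters $R,\Lambda>0$, let $\chi(r)$ be $\Lambda^{-1}\log(r/R)$ truncated to $[0,1]$, with $\chi(0)=0$. Define
$$\varphi_i(y)=z_i(\chi(|y|))\,y,\qquad f_i(y)=\lfloor\varphi_i(y)+\xi_i\rfloor\qquad(y\in\mathbb R).$$
The slope of $\varphi_i$ is at least $\min_t z_i(t)-C/\Lambda$. Thus $f_i$ is nondecreasing when $\Lambda$ is large.

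We claim that, for suitable parameters, the equation $s=f(As)$ has no solution in $\mathbb Z^m$. Given a solution, put $y=As$ and $t=\chi(|y|)$. For $y_i\neq0$,
$$|\varphi_i(y_i)-z_i(t)y_i|\le\frac C\Lambda|y_i|\log\frac{|y|}{|y_i|}\le\frac C\Lambda|y|.$$
Therefore
$$|(I-Z(t)A)s|\le1+|\xi|+C\|A\|\,|s|/\Lambda.$$
The inverses of $I-Z(t)A$ are uniformly bounded. After fixing a large $\Lambda$, we get $|s|\le C'$, where $C'$ does not depend on $R$. Take $R\ge\|A\|C'$. Then $s=\lfloor Z(0)As+\xi\rfloor$, which contradicts (3). This proves the claim.

For large $|y|$ we have $\varphi_i(y)=z_i(1)y$. Hence $s\mapsto f(As)$ maps the box $\{-N,\dots,N\}^m$ into itself when $N$ is large. On this box $(As)_i$ takes finitely many values. By monotonicity, there are $n=2N$ distinct numbers $\tau'_{il}$, avoiding these values, such that
$$f_i((As)_i)=-N+\#\{l:(As)_i>\tau'_{il}\}.$$
Put $\tau_{il}=\tau'_{il}+N\sum_jA_{ij}$. With unit weights, a fixed point $\sigma$ of $\Phi$ would give the solution $s_i=-N+\sum_l\sigma_{il}$. So there is none. All the comparisons are strict, so they persist for weights near $1$. □

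### 3.2 The Construction

In this subsection $T$ is regular, while $F$ is only assumed to be continuous, with $F(x,x)=0<F(x,y)$ for $y\ne x$.

**Definition 6** *A configuration consists of distinct centers $a_1,\dots,a_K$ and distinct border points $x_1,\dots,x_m$ such that:*

- *(C1) $F(a_k,a_{k+1})<F(a_k,a_j)$ whenever $j<k<K$;*
- *(C2) the bisectors of the centers have empty interior;*
- *(C3) each $x_i$ has exactly two nearest centers $a_{\alpha_i}$ and $a_{\beta_i}$, and $F_y$ exists and is continuous near $(x_i,a_{\alpha_i})$ and $(x_i,a_{\beta_i})$;*
- *(C4) the vectors $G_1,\dots,G_m\in(\mathbb R^d)^K$ are linearly independent, where $G_i$ has the block $g(x_i,a_{\alpha_i})$ in position $\alpha_i$, the block $-g(x_i,a_{\beta_i})$ in position $\beta_i$, and zeros elsewhere.*

*Define $H_i$ in the same way with $h$ in place of $g$. For masses $M_1,\dots,M_K>0$, the interaction matrix is*
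$$A_{ij}=\sum_{k=1}^K\frac{G_i^{(k)}\cdot H_j^{(k)}}{M_k}.$$

Thus $A_{ij}$ is the first-order change in the preference of $x_i$ when weight at $x_j$ changes cluster.

**Theorem 2** *For every configuration there is $\rho_0>0$ with the following property. Suppose that $M_{k+1}\le\rho_0M_k$ for all $k<K$, and that $A$ is obstructive. Then there is a data set with at least $K$ distinct points such that:*

*(a) it has no stable $K$-clustering;*

*(b) K-means has a cycle of length at least two on it, with no ties and no empty clusters;*

*(c) no stable clustering of it with fewer than $K$ clusters has a cluster consisting of one distinct point.*

**Proof:** We use three kinds of points. Heavy *anchors* hold the centroids near the centers. Very light *switches* simulate Lemma 3. *Links* of intermediate weight destabilize all other partitions.

*Step 1: the masses.* Choose disjoint closed balls $B_k\subset\Omega$ about the $a_k$ that contain no border point and satisfy
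$$F(a_k,y)<F(a_k,y')\quad\text{for }y\in B_{k+1},\ y'\in B_j,\ j<k<K.\tag{4}$$
Choose $\rho_0$ so small that, for all permitted masses and all nonempty $S\subset\{1,\dots,K\}$, the point $T_S=T(\sum_{k\in S}M_k\delta_{a_k})$ lies in $B_{\min S}$. Fix masses as in the statement, and put
$$\Sigma=\{T_S:S\ne\{K\}\}.$$
This finite set contains $a_1,\dots,a_{K-1}$, but it contains neither $a_K$ nor a border point.

Take the thresholds of Lemma 3. By (T3), we can choose its weights so that $\sum_{(i,l)\in J}\omega_{il}h(x_i,y)\ne0$ for every nonempty index set $J$ and every $y\in\Sigma$. Indeed, each condition excludes a proper linear subspace of weights. By Lemma 1(a), the finite set $\Gamma$ of all centroids $T(\sum_{J}\omega_{il}\delta_{x_i})$ is disjoint from $\Sigma$.

*Step 2: the links.* Say that $y$ *captures* $x$ if $F(x,y)<F(x,y')$ for all $y'\in\Sigma$. This is an open condition, and every point outside $\Sigma$ captures itself. Put $e_0=a_K$. We choose links $e_1,\dots,e_N$ such that:

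- (L1) every $e_j$ with $j\ge1$ captures some $e_{j'}$ with $j'<j$;
- (L2) every point of $\Gamma$ captures some link;
- (L3) for each $k<K$, some link has $a_k$ as its unique nearest point in $\Sigma$.

To do so, take as targets the points of $\Gamma$ and, for each $k<K$, a point outside $\Sigma$ very near $a_k$. Since $d\ge2$, a path in $\Omega\setminus\Sigma$ joins $a_K$ to each target. Subdivide these paths finely and list the resulting points in order, one path after another.

By (C2), a small perturbation also gives each link a unique nearest center. It makes the links distinct from each other, from the centers and from the border points.

*Step 3: the switches and anchors.* Let $\theta>0$ be small, and put $\varepsilon=\theta^{N+1}$. The link $e_j$ gets weight $\theta^j$.

Let $\Delta_i(x)=F(x,a_{\beta_i})-F(x,a_{\alpha_i})$. By (C2), $x_i$ is a limit of points at which $\Delta_i$ has one fixed nonzero sign. By (C4), there is $\zeta\in(\mathbb R^d)^K$ such that, for each $i$, all the numbers $-(\tau_{il}+G_i\cdot\zeta)$ have that sign. The intermediate value theorem gives switches $x_{il}$, tending to $x_i$ as $\theta\to0$, with
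$$\Delta_i(x_{il})=-\varepsilon(\tau_{il}+G_i\cdot\zeta).\tag{5}$$
The switch $x_{il}$ gets weight $\varepsilon\omega_{il}$.

Anchor $k$ has weight $M_k$ and a position $a_k'$ still to be chosen. For $\sigma\in\{0,1\}^{mn}$, define a clustering $\mathcal C(\sigma)$ as follows. Anchor $k$ is in cluster $k$, and each link is in the cluster of its nearest center. The switch $x_{il}$ is in cluster $\alpha_i$ if $\sigma_{il}=1$, and in cluster $\beta_i$ otherwise.

As a function of $a_k'$, the $k$th centroid of $\mathcal C(0)$ tends to the identity uniformly on $B_k$. By Brouwer's fixed point theorem, we can choose $a_k'$ so that this centroid is exactly $a_k+\varepsilon\zeta^{(k)}$. Then $a_k'\to a_k$, and all the points are distinct for small $\theta$.

*Step 4: the clusterings $\mathcal C(\sigma)$.* The derivative of the $k$th centroid with respect to the weight at $x_{jl}$ tends to $h(x_j,a_k)/M_k$. So the centroids of $\mathcal C(\sigma)$ are
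$$c_k=a_k+\varepsilon\zeta^{(k)}+\frac{\varepsilon}{M_k}\sum_{j,l}\omega_{jl}\sigma_{jl}H_j^{(k)}+o(\varepsilon).$$
Together with (C3) and (5), this gives
$$F(x_{il},c_{\beta_i})-F(x_{il},c_{\alpha_i})=\varepsilon\big(Y_i(\sigma)-\tau_{il}\big)+o(\varepsilon).$$
For small $\theta$, the other centroids are farther from $x_{il}$, and the anchors and links strictly prefer their own centroids. Hence one iteration maps $\mathcal C(\sigma)$ to $\mathcal C(\Phi(\sigma))$ without ties. Since $\Phi$ is a map of a finite set with no fixed point, no $\mathcal C(\sigma)$ is stable, and (b) holds.

*Step 5: all other clusterings.* We claim that, for small $\theta$, every cluster of a stable clustering with at most $K$ clusters contains an anchor.

There are finitely many partitions, so it suffices to consider one partition that is stable along a sequence $\theta\to0$. Its centroids have the following limits:

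- a cluster with a nonempty anchor set $S$ has limit $T_S$;
- a cluster with links but no anchor has as its limit its link of least index;
- a cluster of switches alone has its limit in $\Gamma$.

The stability inequalities hold for these limits.

Say that an anchor *leads* if it has the least index among the anchors in its cluster. By (4), if anchor $k+1$ leads, then anchor $k$ leads. So if anchor $K$ leads, the anchors occupy $K$ different clusters, and the claim holds.

Otherwise, all clusters with anchors have their limits in $\Sigma$. Suppose some link lies in a cluster without an anchor, and let $e_j$ be the first such link. It is the limit centroid of its cluster. By (L1), it captures an earlier link or $a_K$, and that point lies in a cluster with an anchor. This contradicts stability. So all links lie in clusters with anchors, and (L2) then excludes a cluster of switches alone. The claim follows.

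A stable $K$-clustering therefore has exactly one anchor in each cluster, and its centroids tend to the $a_k$. For small $\theta$, each link must be in the cluster of its nearest center, and each $x_{il}$ must be in cluster $\alpha_i$ or $\beta_i$. So the clustering is some $\mathcal C(\sigma)$, which Step 4 excludes. This proves (a).

With fewer than $K$ clusters, anchor $K$ does not lead. A one-point cluster must then be an anchor $k<K$, and the other limit centroids lie in $\Sigma\setminus\{a_k\}$. This contradicts (L3), so (c) holds.

Finally, fix a small $\theta$. Properties (a)–(c) follow from finitely many strict inequalities, so they persist under small changes of the weights and positions. We make the weights rational and clear denominators. □

### 3.3 Removing the Multiplicities

**Theorem 3** *In the setting of Theorem 2, suppose that $F$ satisfies (F1) and is real-analytic, and that $T$ is real-analytic in the positions. Then for some $n\ge K$ there is a nonempty open set of $n$-tuples of distinct, unit-weight points with no stable $K$-clustering.*

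**Proof:** Denote the distinct points of the data set by $y_1,\dots,y_q$. By the prime number theorem, the ratios of their weights can be approximated by ratios of distinct primes. So we may assume that the multiplicities are distinct primes and that (a) and (c) still hold. We now allow copies of a point to lie in different clusters.

If two clusters $\nu,\nu'$ of a stable partition both contain a copy of $y_i$, then
$$F(y_i,T(\nu))=F(y_i,T(\nu')).\tag{6}$$
Suppose their multiplicity vectors are not proportional. Then the normalized vectors $\bar\nu,\bar\nu'$ differ at some $j\ne i$. Put $y_j=y+tv$ with $v\neq 0$, and put all the other points at $y$. By Lemma 1(b), the difference of the two sides of (6) is
$$\tfrac12t^2(\bar\nu_j^2-\bar\nu_j'^{\,2})\,v\cdot Q(y)v+o(t^2).$$
Thus (6) is a nontrivial analytic equation in the positions. There are finitely many such equations, and a small perturbation makes them all fail.

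Now, in a stable partition into $K$ clusters, any two clusters that share a point are proportional, and so they have the same centroid. Merging such clusters gives a stable clustering in the sense of Definition 3. By (a), some merging took place. The multiplicity vector of a merged cluster is a sum of two or more proportional integer vectors, so its entries have a common factor greater than $1$. Hence this cluster has only one distinct point, contrary to (c).

So the tuple that lists all the copies has no stable partition into $K$ nonempty parts. This is an open condition, and tuples of distinct points form a dense open set. □

## 4. The Necessity of a Common Objective

In this section, $F$ and $T$ are regular and $K\ge3$. We construct a common objective from the following hypothesis.

> (N) No configuration, with masses as permitted in Theorem 2, has an obstructive interaction matrix.

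By Theorem 2, each of (i) and (ii) implies (N). So it suffices to prove that (N) implies (iii). The last assertion of Theorem 1 then follows from Theorem 3.

### 4.1 The Direction of the Pull

We test given border points against an extra border point placed very near a center.

**Lemma 4** *Let $x_1,\dots,x_r\in B(a,b)$, with the vectors $g(x_i,a)$ linearly independent. Suppose that $Q(a)u$ is outside the closed convex cone they generate. Then, for some arbitrarily small $t>0$, there is a configuration with $a_1=b$ and $a_2=a$ whose border points are $x_1,\dots,x_r$ and $z=a+tu$. The nearest centers of each $x_i$ are $a_2,a_1$, and those of $z$ are $a_2,a_3$.*

**Proof:** By separation and linear independence, there is $v$ with $Q(a)u\cdot v>0>g(x_i,a)\cdot v$ for all $i$. By (1), every sufficiently small $t_0>0$ satisfies $g(a+t_0u,a)\cdot v>0$. We may also assume that all points of $[a,a+t_0u]$ strictly prefer $a$ to $b$.

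Let $a_3=a+\delta v$ with $\delta>0$ small. Then $a+t_0u$ strictly prefers $a_3$ to $a$, each $x_i$ strictly prefers $a$ to $a_3$, and $F(a,a_3)<F(a,b)$. So $z=a+tu$ lies in $B(a,a_3)$ for some $t\in(0,t_0)$.

If $K>3$, put $a_4=a_3-\delta'g(z,a_3)$ with $\delta'>0$ small, so that $F(z,a_4)>F(z,a_3)$. Put each further center sufficiently near the previous one. Then (C1)–(C3) hold. For (C4), the second blocks of $G_1,\dots,G_r$ are independent, and only the vector of $z$ has a nonzero third block. □

In these configurations we take $\alpha_i=2$ for all $i$. We use the masses $M_k=\rho^{k-2}$ with $\rho>0$ small.

**Lemma 5** *Under (N), there is a continuous function $\lambda>0$ such that*
$$g(x,y)=\lambda(x,y)\,Q(y)\,h(x,y)\qquad(x\ne y).\tag{7}$$
*Moreover, $\lambda(x,y)\to1$ as $y\to x$.*

**Proof:** Let $x\ne a$. By (F2), the sphere about $x$ through $a$ is a hypersurface. Since $d\ge2$, it contains a point $b\ne a$. Apply Lemma 4 with $r=1$ and $x_1=x$. By Lemma 2(a),
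$$0\le A_{12}A_{21}=\big(g(x,a)\cdot h(z,a)\big)\big(g(z,a)\cdot h(x,a)\big).$$
Divide by $t^2$ and let $t\to0$. By (1),
$$\big(g(x,a)\cdot u\big)\big(Q(a)h(x,a)\cdot u\big)\ge0$$
for a dense set of $u$, and hence for all $u$. Two nonzero linear forms with a nonnegative product are positive multiples of each other. This gives (7) with $\lambda=|g|/|Qh|$. The limit follows from (1). □

### 4.2 The Strength of the Pull

Next, we determine the form of $\lambda$.

**Lemma 6** *Assume (N). Let $x_1,x_2\in B(a,b)$. Suppose that $g(x_1,a)$ and $g(x_2,a)$ are linearly independent, and that $g(x_1,b)\cdot h(x_2,b)\ne0$. Then*
$$\frac{\lambda(x_1,a)}{\lambda(x_1,b)}=\frac{\lambda(x_2,a)}{\lambda(x_2,b)}.$$

**Proof:** Write $\langle x,x'\rangle_y=h(x,y)\cdot Q(y)h(x',y)$. This is symmetric in $x,x'$, and (7) gives $g(x,y)\cdot h(x',y)=\lambda(x,y)\langle x,x'\rangle_y$. In the configuration of Lemma 4 with $r=2$, the diagonal of $A$ is nonnegative. For $\{i,j\}=\{1,2\}$,
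$$A_{ij}=\lambda(x_i,a)\langle x_1,x_2\rangle_a+\rho\,\lambda(x_i,b)\langle x_1,x_2\rangle_b,$$
$$A_{i3}=\lambda(x_i,a)\langle x_i,z\rangle_a,\qquad A_{3i}=\lambda(z,a)\langle x_i,z\rangle_a.$$
Since $\langle x_1,x_2\rangle_b\ne0$, the entries $A_{12}$ and $A_{21}$ have one common sign $\varsigma\in\{\pm1\}$ for all small $\rho$. This sign does not depend on $z$.

Choose $u$ with $\varsigma\,(g(x_1,a)\cdot u)(g(x_2,a)\cdot u)<0$. The cone generated by the two gradients contains no line, so Lemma 4 applies to $u$ or to $-u$. For small $t$, (1) gives $\varsigma\langle x_1,z\rangle_a\langle x_2,z\rangle_a<0$.

Fix this configuration, and then take $\rho$ small. The products $P,P'$ of Lemma 2(b) are negative, so (N) forces $P=P'$. After cancellation,
$$A_{12}\,\lambda(x_2,a)=A_{21}\,\lambda(x_1,a).$$
The terms in $\langle x_1,x_2\rangle_a$ cancel, leaving $\lambda(x_1,b)\lambda(x_2,a)=\lambda(x_2,b)\lambda(x_1,a)$. □

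In the next proof we use the Poincaré–Miranda theorem [12]. It says that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides, and the second has opposite signs on the other pair.

**Lemma 7** *Under (N), there is a continuous function $\psi:\Omega\to\mathbb R$ such that, for each $x$, the quantity $e^{-\psi(y)}\lambda(x,y)$ depends on $y\neq x$ only through $F(x,y)$.*

**Proof:** Fix $y_0$, and choose linear coordinates in which $Q(y_0)=I$. This does not change $\lambda$. For $a\ne b$ near $y_0$, put $r=|b-a|$ and $\hat x=(x-a)/r$. By (1), as $a,b\to y_0$,
$$\frac{g(x,y)}r\to\hat x-\hat y,\qquad \frac{h(x,y)}r\to\hat x-\hat y,\qquad\frac{F(x,y)}{r^2}\to\tfrac12|\hat x-\hat y|^2,\tag{8}$$
uniformly for bounded $\hat x,\hat y$.

*Step 1: the ratio is constant on bisectors.* We show that there is an open ball $U$ about $y_0$ such that, for distinct $a,b\in U$, the number
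$$\kappa(a,b)=\log\lambda(x,a)-\log\lambda(x,b)$$
is the same for all $x\in B(a,b)$.

Otherwise, there are $a_n,b_n\to y_0$ and $x_n,x_n'\in B(a_n,b_n)$ giving different values. Pass to a subsequence along which $\hat b_n$ tends to a unit vector $e$, and along which the directions of
$$g(x_n,a_n),\quad g(x_n',a_n),\quad g(x_n,b_n),\quad g(x_n',b_n)$$
converge. Consider the two lines through $0$ in the first two limit directions, and the two hyperplanes through $e$ normal to the last two. Each meets the hyperplane $\{\hat x\cdot e=1/2\}$ in a proper affine subspace or not at all. So this hyperplane has a point $\hat w$ outside all four.

By (8) and the intermediate value theorem, there are $w_n\in B(a_n,b_n)$ with $\hat w_n\to\hat w$. For large $n$, Lemma 6 applies to $(x_n,w_n)$ and to $(x_n',w_n)$. This is a contradiction.

The function $\kappa$ is antisymmetric. It is also continuous, as one sees by taking $x$ on the segment $[a,b]$ and passing to convergent subsequences.

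*Step 2: a local identity.* For distinct $a_0,b_0\in U$, choose $v\perp b_0-a_0$ with $|v|=|b_0-a_0|$. Consider the rectangle
$$\{a_0+s(b_0-a_0)+tv:\ \tfrac14\le s\le\tfrac34,\ |t|\le1\}.$$
By (8), we can shrink $U$ so that every such rectangle lies in $\Omega$ and has two properties:

- $F(x,a_0)-F(x,b_0)$ is negative on the side $s=\frac14$ and positive on the side $s=\frac34$;
- $g(x,b_0)\cdot v$ has the sign of $t$ on the sides $t=\pm1$.

For a fixed rectangle, these strict inequalities persist when $a_0,b_0$ are replaced by points of small disjoint balls $U_0,V_0\subset U$ about them, and $v$ by any vector of an open cone $C\ni v$.

Let $a\in U_0$, and let $b,b'\in V_0$ satisfy $b'-b\in C$. Integrating $g(x,\cdot)$ along $[b,b']$ shows that $F(x,b)-F(x,b')$ has the sign of $t$ on the sides $t=\pm1$. The Poincaré–Miranda theorem gives a point $x$ with $F(x,a)=F(x,b)=F(x,b')$. Computing $\kappa$ at this point, we get
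$$\kappa(a,b)-\kappa(a,b')=\kappa(b',b).$$
The right side does not depend on $a$. Fix $b'=b_0+\delta v\in V_0$ with $\delta>0$, so that $b'-b\in C$ for all $b$ near $b_0$. It follows that, for $a,a'\in U_0$, the function $\kappa(a,\cdot)-\kappa(a',\cdot)$ is constant near $b_0$.

*Step 3: the function $\psi$.* Any $a,a'\in U\setminus\{b_0\}$ are joined by a path in $U\setminus\{b_0\}$. Covering this path by finitely many of the balls $U_0$ extends the last conclusion to them. So $\kappa(a,\cdot)-\kappa(a',\cdot)$ is locally constant on the connected set $U\setminus\{a,a'\}$. Call its value $c(a,a')$.

Since $c(a,a')+c(a',a'')=c(a,a'')$, we have $c(a,a')=\psi_U(a)-\psi_U(a')$ for some function $\psi_U$. Hence $\kappa(a,b)=\psi_U(a)-\tilde\psi(b)$ for some $\tilde\psi$. By antisymmetry, $\psi_U-\tilde\psi$ takes opposite values at any two distinct points, so it vanishes. Thus
$$\kappa(a,b)=\psi_U(a)-\psi_U(b),$$
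and $\psi_U$ is continuous.

On the intersection of two such balls, the two functions differ by a constant. Since $\Omega$ is simply connected, there is a continuous $\psi$ on $\Omega$ that differs from each $\psi_U$ by a constant. Then $e^{-\psi(y)}\lambda(x,y)$ is locally constant on every sphere of positive radius about $x$. By (F4), it is constant there. □

### 4.3 The Objective Function

**Proof that (N) implies (iii):** By Lemma 7, we can write $e^{-\psi(y)}\lambda(x,y)=\bar\lambda(x,F(x,y))$. The function $\bar\lambda(x,\cdot)$ is positive, and it is continuous by (F2). By Lemma 5, it tends to $e^{-\psi(x)}$ at $0$. Define
$$L(x,y)=\int_0^{F(x,y)}\frac{dr}{\bar\lambda(x,r)}.$$
For each $x$, this is a strictly increasing transform of $F(x,\cdot)$, and it is $C^1$ in $y$. By (7),
$$L_y(x,y)=-S(y)h(x,y),\qquad\text{where } S(y)=e^{\psi(y)}Q(y).\tag{9}$$
Put $V_\mu(y)=\sum_jw_jh(x_j,y)$, so that $\nabla L_\mu=-SV_\mu$. By Lemma 1(a), $T(\mu)$ is a critical point of $L_\mu$. It remains to show that it is the unique global minimizer.

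Let $y=T(\mu)$. The function $V_\mu$ is $C^1$ and vanishes at $y$, and $S$ is continuous. So $\nabla L_\mu$ is differentiable at $y$, with derivative
$$E_\mu=-S(y)\,DV_\mu(y).$$
Being a second derivative, $E_\mu$ is symmetric.

Differentiating $V_{\mu+t\delta_x}(T(\mu+t\delta_x))=0$ at $t=0$ shows that every $h(x,y)$ is in the range of $DV_\mu(y)$. These vectors span $\mathbb R^d$ by (1), so $E_\mu$ is invertible. The matrix $E_\mu$ is continuous in the weights, and it equals $S(y)$ for $\mu=\delta_y$ by Lemma 1(c). Deforming $\mu$ to a point mass shows that $E_\mu$ is always positive definite.

Now let $\mu$ have total weight $1$, and take any $y_0\ne T(\mu)$. Put $\mu_t=(1-t)\delta_{y_0}+t\mu$ and $y_t=T(\mu_t)$. Then
$$(1-t)h(y_0,y_t)+tV_\mu(y_t)=0.$$
Differentiating this identity and using it to eliminate $h(y_0,y_t)$ gives
$$V_\mu(y_t)=-(1-t)\,DV_{\mu_t}(y_t)\,\dot y_t.$$
Therefore
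$$\frac d{dt}L_\mu(y_t)=-(1-t)\,\dot y_t\cdot E_{\mu_t}\dot y_t\le0.$$
The path is not constant, so $L_\mu(T(\mu))<L_\mu(y_0)$. This proves (iii) and completes the proof of Theorem 1. □

## 5. The K-means Distance and Other Examples

In this section, we apply the results to particular pairs. We begin with the mean.

**Corollary 1** *Let $F$ be regular, let $T$ be the mean, and let $d\ge2$ and $K\ge3$. Every data set with at least $K$ distinct points has a stable $K$-clustering if and only if the following holds. There is a $C^2$ function $\phi$ with positive definite Hessian such that, for each $x$, the function $F(x,\cdot)$ is a strictly increasing transform of $D_\phi(x,\cdot)$.*

**Proof:** The mean is the unique minimizer of a weighted sum of the values $D_\phi(x_j,\cdot)$ [3, 18]. So the condition is sufficient.

Conversely, (9) reads $L_y(x,y)=S(y)(y-x)$. The function $L(x,\cdot)-L(x',\cdot)$ then has gradient $S(y)(x'-x)$. Hence each column of $S$ is a gradient. Since $S$ is symmetric, it is the Jacobian of a $C^1$ vector field. This field is in turn a gradient $\nabla\phi$, because its Jacobian is symmetric and $\Omega$ is convex. The functions $L(x,\cdot)$ and $D_\phi(x,\cdot)$ have the same gradient and vanish at $x$, so they are equal. □

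**Example 1** *On the unit ball, let*
$$F(x,y)=\frac{1-x\cdot y}{\sqrt{(1-|x|^2)(1-|y|^2)}}-1,$$
*which is an increasing function of the hyperbolic distance in the Klein model. This function and the mean have a common objective.*

**Remark:** Here $F(x,y)=D_\phi(x,y)/\sqrt{1-|x|^2}$ with $\phi(x)=-\sqrt{1-|x|^2}$. The function $F$ is not itself a K-means distance, since $F(x,a)-F(x,b)$ is not affine in $x$. So the transform in Corollary 1 cannot be omitted. □

**Example 2** *For $d\ge2$ and every $K\ge3$, each of the following pairs has an open set of unit-weight data sets with no stable $K$-clustering:*

*(a) the Jensen–Shannon divergence on the positive orthant, with the mean;*

*(b) the squared Euclidean distance, with the centroid that minimizes the coordinatewise robust loss $\sum_i\sqrt{1+(x_i-y_i)^2}$.*

**Remark:** Lemmas 4 and 5 do not use (F4). By Theorem 3, it is therefore enough to check that (7) fails.

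In (a), at $y=(1,\dots,1)$, the matrix $Q$ is scalar and $g$ is proportional to $(\log\frac{x_i+1}2)_i$. For $x=(3,7,1,\dots,1)$, this is not parallel to $x-y$.

In (b), the pull has coordinates $(x_i-y_i)/\sqrt{1+(x_i-y_i)^2}$, so it is not always parallel to $x-y$. By contrast, the centroid of the radial loss $\sqrt{1+|x-y|^2}$ has a common objective with the Euclidean distance. □

**Example 3** *Let $1\le p<\infty$ and $p\ne2$. For the distance $\|x-y\|_p$ in the plane, with the mean, some data set has no stable $3$-clustering.*

**Remark:** These distances are not regular, but Theorem 2 applies directly. Let $\gamma$ be the gradient of the norm. Take $t$ strictly between $2^{p-1}$ and $2^{1/(p-1)}$, or $t=2$ if $p=1$. For $u=(2,1)$ and a suitable sign in $u'=\pm(1,-t)$, we have
$$\gamma(u)\cdot u'<0<\gamma(u')\cdot u.$$
For small $\delta>0$, take the centers $2u,\ 0,\ 2\delta u'$ and the border points $u,\ \delta u'$. Conditions (C1), (C3) and (C4) are immediate, using $\|u-2\delta u'\|_p>\|u\|_p$. Condition (C2) follows from strict convexity if $p>1$. If $p=1$, it holds because no difference of two centers has coordinates of equal absolute value. Finally, $A_{12}A_{21}<0$, so Lemma 2(a) applies. □

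## 6. Related Work

The closest results characterize the losses that the mean minimizes. These go back to Savage [15] and to Banerjee, Guo and Wang [2]. Banerjee et al. [3] developed the corresponding clustering algorithms, and Wu et al. [18] included convex functions that are not strictly convex. The finite convergence of K-means-type methods with an objective is classical [16], and the sufficiency part of Theorem 1 is that argument. These works start from a given loss. We know of no earlier result that derives a loss from the existence of stable clusterings.

A second line of work concerns the existence of equilibria. Chen, Roughgarden and Valiant [4], and Gopalakrishnan, Marden and Wierman [7], showed that cost-sharing rules which always admit a pure Nash equilibrium must give potential games. Theorem 1 has the same form. In those games, however, a counterexample may prescribe which resources each player can use. A data point can join any cluster, and this is why the links of Theorem 2 are needed. In clustering, Ahmadi et al. [1] showed that a different kind of stable partition, defined by average distances, can fail to exist in the Euclidean plane.

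Third, in statistical language, Lemma 1(a) says that $T$ solves an estimating equation, and (iii) says that it minimizes a loss. In more than one dimension, estimating equations need not come from losses [5]. The pull is Hampel's influence function [8] at a point mass, and (9) has the form given by Osband's principle [14]. The monotonicity along mixtures in Section 4.3 is familiar from proper scoring rules [13].

Finally, several ideas in the construction have precedents. The role of symmetry in threshold networks is due to Hopfield [9] and to Goles and Olivos [6], among others. The identity $P=P'$ is an analogue of Kolmogorov's reversibility criterion [10]. Heavily weighted points were used to steer K-means in the running-time lower bound of Vattani [17], and centroids with the influence properties used here are standard in robust estimation [11].

## 7. Conclusions

In this paper, we determined when K-means is guaranteed to have a solution. For regular proximity functions and centroid rules, with $d\ge2$ and $K\ge3$, three properties are equivalent: a stable clustering always exists, the iteration always stops, and the two phases share an objective. When they fail for an analytic pair, they fail on an open set of data sets without repeated points.

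The result is a worst-case statement about exact solutions. Our data sets are highly imbalanced, and we give no bound on their size. The characterization does not cover $K=2$, nonsmooth centroids such as medians and medoids, or proximity functions that violate Definition 1, such as the degenerate K-means distances of [18]. We leave these cases open.
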